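\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\cH}{\mathcal H}
\newcommand{\ve}{\varepsilon}
\newcommand{\hn}[1]{\|#1\|_{\mathcal H}}
\newcommand{\pn}[1]{\|#1\|_{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{On prediction-powered quantile regression\\ when labeling depends on the outcome}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies quantile regression with $n$ labeled observations, $N\ge n$ observations that carry only a surrogate outcome, and an unknown labeling mechanism that may depend on the outcome itself.
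The density ratio of the two populations is assumed to be a function of the covariates and the outcome, lying in a reproducing kernel Hilbert space with $s$ derivatives in the outcome.
In place of the usual completeness condition, we require the surrogate to be within $\sigma$ of the outcome with conditional probability above one half by a fixed margin.
Under boundedness and density conditions, a weighted convolution smoothed estimator, tuned using $\sigma$, has error of order
\[
N^{-1/2}+\sqrt{\kappa}\,(n^{-1/2}+\sigma^{s}),
\]
where $\kappa\ge\max(\sigma,1/n)$ bounds the probability that the quantile hyperplane separates the outcome from its surrogate.
For Sobolev-type kernels this rate is minimax, and the margin above one half cannot be dropped.
Outcome-dependent labeling thus costs nothing in rate until $n$ reaches $\sigma^{-2s}$, although the parameter need not be identified.
If $n\sigma^{2s}\to0$, $n\kappa\to\infty$ and large prediction errors become rare, the suitably tuned estimator is asymptotically equivalent to its version with known weights.
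Given bounds on the covariates and on the norm of the density ratio, we also construct a confidence set that is valid in finite samples for every surrogate.
Under the conditions above, it rejects each false value at the same rate without knowing $\sigma$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Quantile regression \citep{KB} describes how covariates act on different parts of an outcome distribution.
It is often wanted where the outcome is scarce and a prediction of it is plentiful.
\citet{TDH} treat this setting by prediction-powered inference \citep{PPI}.
They smooth the check loss by convolution and obtain two asymptotically normal estimators, one by score debiasing (SD) and one by the predict-then-debias (PTD) method.

Their theory takes the labeled and unlabeled samples from one population, and they leave inference under a different labeling mechanism as an open direction.
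Their application shows why the question matters.
The outcome is the price of a house, the surrogate is its appraisal, and a house is labeled when it is sold.
Whether a house sells can depend on the price it would fetch, in a way the analyst does not know.
This paper asks how much can be learned in that situation, and how good the surrogate has to be.

Prediction-powered methods are available when the labeling probability is known \citep{Kluger}, or is unknown but depends only on fully observed variables \citep{Zou}.
For a discrete outcome, label shift can be corrected by inverting a confusion matrix \citep{Lipton,PPI}.
When labeling depends on a continuous outcome, the standard methods are biased, as \citet{Song} illustrate with house prices.

In the missing-data literature, a surrogate that is independent of labeling given the covariates and the outcome is called a shadow variable.
Nonparametric identification with such a variable usually rests on completeness \citep{DH,MT}.
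\citet{LMT} weaken this to the existence of a representer: a function of the surrogate and covariates whose conditional mean, given the outcome and covariates, equals the score.
Following \citet{ST}, they show that a representer is necessary for regular root-$n$ estimation.
This is a serious obstacle for quantile regression, because its score jumps.
No bounded representer exists if the conditional law of the surrogate varies continuously, in total variation, with the outcome.
\citet{CSX} drop both conditions and derive sharp bounds for a discrete outcome.
To our knowledge, no existing result gives the attainable rate for a continuous outcome in terms of prediction accuracy.

We show that accuracy can replace both conditions.
Suppose that the prediction error is at most $\sigma$ with conditional probability above one half by a fixed margin, and is otherwise arbitrary.
Suppose also that the density ratio depends only on the covariates and the outcome, and lies in a reproducing kernel Hilbert space (RKHS) with $s$ derivatives in the outcome.
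We attach sequentially computed weights to the correction term of the SD equation.
Under boundedness and density conditions, the resulting estimator attains the usual prediction-powered rate with $n$ replaced by
\[
\min(n,\sigma^{-2s}).
\]
For Sobolev-type kernels, a matching lower bound shows that this replacement is the exact worst-case price of the unknown mechanism.
For the Gaussian kernel, there is no loss in rate once $\sigma\le c/(\log n)^2$.
We give two inference procedures.
A multiplier bootstrap is valid when $n\sigma^{2s}\to0$ and large errors become rare, under tuning and nondegeneracy conditions.
A second procedure needs a bound on the RKHS norm of the density ratio, and is valid in finite samples however poor the surrogate is.

On the theoretical side, the main step is Lemma~\ref{lem:coercive}.
The operator that links the density ratio to the observed data may have an infinite-dimensional null space.
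The lemma shows that accuracy nevertheless makes it coercive up to a remainder of order $\sigma^{2s}$.
A stochastic approximation scheme therefore remains stable for $\sigma^{-2s}$ steps.
The argument needs no smoothness of the conditional law of the surrogate.

Several ingredients have precedents.
\citet{Freyberger} relates restricted forms of completeness to the size of the identified set.
Small-error asymptotics are used in measurement-error models by \citet{Chesher} and \citet{EZ}.
\citet{KC} let calibration weights depend on variables other than those being balanced, and \citet{Zhang} match kernel means under label shift.
Our analysis of the recursions draws on work on constant-step stochastic approximation \citep{BM,DB} and temporal-difference learning \citep{TV}.
The confidence set is related to the kernel bounds of \citet{Feng}, and to the idea of \citet{Kim} that one calibrated predictor can serve many target populations.

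Section~\ref{sec:method} defines the model and the procedures.
Section~\ref{sec:theory} states the assumptions and results, and Section~\ref{sec:conclusion} concludes.
The proofs are in the appendix.

\section{Model and estimators}\label{sec:method}

Let $P$ and $Q$ be the laws of $(X,Y,\hat Y)$ in the labeled and the target population.
The covariate $X\in\mathcal X\subset\mathbb R^p$ satisfies $\|X\|\le C_0$, where $C_0\ge1$.
The outcome $Y$ and the surrogate $\hat Y$ take values in a closed interval $\mathcal Y$ of length at least one, possibly $\mathbb R$.
The conditional law of $Y$ given $X$ is continuous.
Write $V=(X,Y)$ and $\hat V=(X,\hat Y)$, and let $P$ and $Q$ also denote expectations.

We observe a random sample $\{(X_i,Y_i,\hat Y_i)\}_{i=1}^n$ from $P$ and an independent random sample $\{\hat V_i\}_{i=n+1}^{n+N}$ from $Q$, with $N\ge n\ge4$.
For a fixed $\tau\in(0,1)$, the parameter is the quantile regression coefficient $\beta_0$ under $Q$.
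It solves
\[
\Psi(\beta_0)=0,\qquad \Psi(\beta):=Q\psi(\beta;V),\qquad \psi(\beta;x,y):=\{\I(y<x^\top\beta)-\tau\}x .
\]
The linear quantile model may be misspecified.

Let $k$ be a measurable positive definite kernel on $\mathcal X\times\mathcal Y$ with $k(v,v)\le1$ and separable RKHS $\cH$.
Put $k_v=k(v,\cdot)$.

\begin{assumption}\label{as:shift}
$dQ/dP=w(V)$ for an unknown $w\in\cH$ with $\hn w\le L$.
\end{assumption}

If units are labeled with probability $\pi(X,Y)$, then $w$ is proportional to $1/\pi$ when $Q$ is the whole population, and to $(1-\pi)/\pi$ when $Q$ is its unlabeled part.
In the housing example, a sale may depend on the price and the characteristics of a house, but not further on its appraisal.

\subsection{Weighted score-debiasing convolution smoothed estimator}\label{sec:est}

Let $\mathcal K$ be the distribution function of a symmetric density on $[-1,1]$.
For a bandwidth $h>0$, put $\psi_h(\beta;x,y)=\{\mathcal K((x^\top\beta-y)/h)-\tau\}x$ and
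\[
D_h(\beta)=\psi_h(\beta;V)-\psi_h(\beta;\hat V),\qquad D(\beta)=\psi(\beta;V)-\psi(\beta;\hat V).
\]
An additional subscript $t$ indicates evaluation at observation $t$.
Assumption~\ref{as:shift} gives
\[
Q\psi_h(\beta;V)=Q\psi_h(\beta;\hat V)+P[w(V)D_h(\beta)],\qquad P[w(V)k_{\hat V}]=Qk_{\hat V}.
\]
The first identity shows that only the correction term has to be weighted.
The second is the information that the data carry about $w$, and it may have many solutions.

Let $\hat\mu=N^{-1}\sum_{i>n}k_{\hat V_i}$.
For a step size $\gamma>0$ and an integer $m\le n$, define
\begin{equation}\label{eq:primal}
w_0=0,\qquad \omega_t=w_{t-1}(V_t),\qquad w_t=w_{t-1}+\gamma(\hat\mu-\omega_tk_{\hat V_t}),\qquad t=1,\dots,m.
\end{equation}
Equivalently, $\omega_t=\gamma\{(t-1)\hat\mu(V_t)-\sum_{j<t}\omega_jk(\hat V_j,V_t)\}$, so the weights come from one triangular system.
They depend on neither $\beta$ nor $\tau$.
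The estimator $\hat\beta$ is any measurable minimizer, over a closed ball $\mathcal B\subset\mathbb R^p$, of the norm of
\begin{equation}\label{eq:score}
\hat\Psi(\beta)=\frac1N\sum_{i=n+1}^{n+N}\psi_h(\beta;\hat V_i)+\frac1m\sum_{t=1}^m\omega_tD_{h,t}(\beta).
\end{equation}
With $m=n$ and $\omega_t\equiv1$, this is the SD equation of \citet{TDH} with identity weight matrix.
Following their bootstrap, we obtain $\hat\beta^*$ by multiplying the summands in \eqref{eq:score} by independent variables $\xi_i$, uniform on $\{0,2\}$.
The weights $\omega_t$ are not recomputed.

\subsection{Confidence set}\label{sec:set}

For a poor surrogate, $\hat\beta$ can be biased.
The next construction bounds the bias from the data.
It adds to the surrogate score a function of $\hat V$, chosen so that the remaining error is nearly orthogonal to every possible $w$.

Fix $\beta$ and a coordinate $l$, and let $\phi$ be the $l$-th coordinate of $D(\beta)$.
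On the first $\lfloor n/2\rfloor$ labeled observations, compute
\begin{equation}\label{eq:dual}
b_0=0,\qquad b_t=b_{t-1}+\gamma\{\phi_t-b_{t-1}(\hat V_t)\}k_{V_t}.
\end{equation}
For integers $1\le j\le\log_2n$, put
\[
m_j=\lfloor n2^{-j}\rfloor,\qquad g_j=\frac1{m_j}\sum_{t=0}^{m_j-1}b_t,\qquad e_j=\phi-g_j(\hat V),\qquad B_j=C_0+\hn{g_j}.
\]
Let $\mathbb P'$ denote the average over the remaining $n'$ labeled observations, and $\mathbb Q_N$ the average over the unlabeled sample.
For $\alpha\in(0,1)$, set $x_j=\log(12p2^j/\alpha)$ for $j\ge0$, and
\begin{align*}
\ve_M(v,B,x)&=\sqrt{2vx/(M-1)}+5Bx/(M-1),\\
T_j&=L\hn{\mathbb P'[e_jk_V]}+L\,\ve_{n'}(\mathbb P'e_j^2,B_j,x_j)+\ve_N(\mathbb Q_Ng_j^2,B_j,x_j)+\ve_N(C_0^2,C_0,x_0).
\end{align*}
Both squared RKHS norms are quadratic forms in a kernel matrix.
The confidence set is
\[
\mathcal C=\big\{\beta:\ |\mathbb Q_N\{\psi_l(\beta;\hat V)+g_j(\hat V)\}|\le T_j\ \text{ for all } l \text{ and } j\big\},
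\]
where $\psi_l$ is the $l$-th coordinate of $\psi$, and $g_j$ and $T_j$ depend on $(\beta,l)$.

\section{Theoretical properties}\label{sec:theory}

We first give the rate of $\hat\beta$ and the matching lower bound, and then turn to inference.
The quantities $p$, $\tau$, $L$, $C_0$, an integer $s\ge1$ and a number $\eta_0<1/2$ are called the fixed constants.
Everything else, including $P$ and $Q$, may change with $n$.

\subsection{Minimax rate}

\begin{assumption}\label{as:accuracy}
For some $\sigma\in[0,1]$ and $\eta\in[0,\eta_0]$, almost surely,
\[
P(|Y-\hat Y|>\sigma\mid V)\le\eta,\qquad P(|Y-\hat Y|>\sigma\mid\hat V)\le\eta .
\]
Moreover, $P\{\I(Y<X^\top\beta_0)\ne\I(\hat Y<X^\top\beta_0)\}\le\kappa$, where $\max(\sigma,1/n)\le\kappa\le1$.
\end{assumption}

\begin{assumption}\label{as:smooth}
$(a)$ Under $P$, the conditional density $f$ of $Y$ given $X$ satisfies $f(y\mid x)\le C_0f(y'\mid x)$ for $y,y'\in\mathcal Y$ with $|y-y'|\le1$.
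$(b)$ For every $g\in\cH$, the derivative $\partial_y^{s-1}g(x,\cdot)$ exists and is locally absolutely continuous, and $P[\{\partial_y^sg(V)\}^2]\le C_0\hn g^2$.
\end{assumption}

\begin{assumption}\label{as:regular}
$(a)$ Under $P$, both $Y$ and $\hat Y$ have conditional densities given $X$ that are bounded by $C_0$.
$(b)$ Under $Q$, the conditional density $q(y\mid X)$ of $Y$ is $C_0$-Lipschitz on $|y-X^\top\beta_0|\le1/C_0$, and the eigenvalues of $H:=Q[q(X^\top\beta_0\mid X)XX^\top]$ are at least $1/C_0$.
$(c)$ The ball $\mathcal B$ has radius at most $C_0$ and contains every point within $1/C_0$ of $\beta_0$.
\end{assumption}

The conditions on $(\sigma,\eta)$ concern only the labeled population.
They hold with $\eta=0$ if the prediction error is bounded by $\sigma$.
They also allow errors of any size on a fraction of the units, and the errors may be biased and depend on $(X,Y)$.
The number $\kappa$ measures the variance of the correction term.
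By Assumption~\ref{as:regular}$(a)$, one can always take $\kappa$ of order $\eta+\sigma+1/n$.

Assumption~\ref{as:smooth}$(a)$ covers logistic, Laplace and Student densities, and densities bounded above and away from zero on a compact interval.
It excludes untruncated Gaussian tails.
Part $(b)$ holds for every $s$ if $k$ is the Gaussian kernel.
For bounded $f$, it also holds for the product of any bounded kernel in $x$ with a Sobolev kernel of order $s$ in $y$.
Discrete covariates are allowed.
Assumption~\ref{as:regular} collects conditions of the kind usual in quantile regression.

Define
\begin{equation}\label{eq:rate}
n_*=\sigma^{-2s}\in[1,\infty],\qquad r=N^{-1/2}+\sqrt\kappa\,\big(n^{-1/2}+n_*^{-1/2}\big).
\end{equation}

\begin{theorem}\label{thm:upper}
Suppose that Assumptions~\ref{as:shift}--\ref{as:regular} hold.
Let $m=\lfloor\min(n,n_*)\rfloor$ and $0<h\le\min(\kappa,\sqrt r)$.
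There is $\gamma_0>0$, depending only on the fixed constants, such that for every $\gamma\in(0,\gamma_0]$ and $\ve>0$,
\[
\Pr(\|\hat\beta-\beta_0\|>Mr)\le\ve ,
\]
where $M$ depends only on $\gamma$, $\ve$ and the fixed constants.
\end{theorem}

The bandwidth $h=1/n$ always qualifies.
When $n\le n_*$, all labeled observations are used and $\sigma$ does not enter the estimator.

A simple example shows what the weights achieve.
Let $X=1$, and let $Y$ be uniform on $[0,1]$ under $P$.
Let $\hat Y=Y$ with probability $1-\eta$, and let $\hat Y$ be an independent uniform variable otherwise.
Write $F$ for the distribution function of $Y$ under $Q$.
The SD and PTD estimators with identity weight target the root of $(1-\eta)F(\beta)+\eta\beta=\tau$.
Reweighting by the exact density ratio of $\hat Y$, as if labels were missing at random, targets the root of $(1-\eta)^2F(\beta)+(2\eta-\eta^2)\beta=\tau$.
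If $F(\tau)\neq\tau$, all three are inconsistent, with bias of order $\eta$.
Theorem~\ref{thm:upper} applies with $\sigma=0$ and gives the rate $N^{-1/2}+\sqrt{\eta/n}$ for $\eta\ge1/n$.

For the lower bound, let $\mathcal Y=[0,1]$ and let $\mathcal B$ be the ball of radius two about the origin.
Fix a bounded law for $X$ with first coordinate one and nonsingular second moment matrix.
We call $k$ of \emph{Sobolev type of order $s$} if, for some $C_k$,
\[
\E\int_0^1\{\partial_y^sg(X,y)\}^2dy\le C_k\hn g^2\qquad(g\in\cH),
\]
and every smooth function $g$ of $y$ alone lies in $\cH$ with $\hn g^2\le C_k\int_0^1\{g^2+(g^{(s)})^2\}$.
The product kernels mentioned above qualify if the factor space in $x$ contains the constants.
A \emph{model} is a pair $(P,Q)$.

\begin{theorem}\label{thm:lower}
Let $k$ be of Sobolev type of order $s$, let $\eta_0\in(0,1/2)$, and let $L$ and $C_0$ be sufficiently large.
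There is $c>0$, independent of $(n,N,\sigma,\kappa)$, with the following properties.

$(a)$ Let $\eta=\eta_0$ and $\max(\sigma,1/n)\le\kappa\le1$.
There are two models satisfying Assumptions~\ref{as:shift}--\ref{as:regular} whose parameters are at least $2cr$ apart and whose data laws are within $1/4$ in total variation.
Hence, with the infimum over all estimators and the supremum over all models satisfying these assumptions,
\[
\inf_{\tilde\beta}\sup_{(P,Q)}\Pr(\|\tilde\beta-\beta_0\|\ge cr)\ge3/8 .
\]
If $n\le n_*$, both models can be chosen with $P=Q$.

$(b)$ Let $s\ge2$, $\eta=0$ and $\kappa=\sigma\in[1/n,1]$.
There are two models satisfying Assumptions~\ref{as:shift}--\ref{as:regular} with the same data law and parameters at least $c\sqrt\kappa\,\sigma^s$ apart.

$(c)$ Let $\sigma=0$ and $\kappa=1$, and allow $\eta=1/2$.
There are two models satisfying the assumptions so relaxed, with the same data law and parameters at least $c$ apart.
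\end{theorem}

Thus $r$ is the minimax rate.
For $n\le n_*$, it could not be improved even by knowing that there is no shift.
For $n>n_*$, further labels do not improve the worst-case rate.
Part $(b)$ shows that this floor is present even without large errors.
Part $(c)$ shows that the restriction $\eta_0<1/2$ is sharp.

For analytic kernels, much less accuracy is needed.
The condition below holds for the Gaussian kernel.
We do not claim a matching lower bound in this case.

\begin{corollary}\label{cor:analytic}
Replace Assumption~\ref{as:smooth}$(b)$ by $\sup_v|\partial_y^jg(v)|\le C_0^{j+1}j!\hn g$ for all $j\ge1$ and $g\in\cH$.
Then Theorem~\ref{thm:upper} and Theorem~\ref{thm:set} below hold with $n_*=\exp(c/\sqrt\sigma)$, where $c>0$ depends only on the fixed constants.
In particular, the rate is $N^{-1/2}+\sqrt{\kappa/n}$ whenever $\sigma\le(c/\log n)^2$.
\end{corollary}

\subsection{Inference}

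Define
\begin{align*}
S&=\frac1N\sum_{i>n}\psi(\beta_0;\hat V_i)+\frac1n\sum_{t\le n}w(V_t)D_t(\beta_0),\\
\Lambda&=\frac1N\Var_Q\{\psi(\beta_0;\hat V)\}+\frac1n\Var_P\{w(V)D(\beta_0)\}.
\end{align*}
These are the score and its covariance matrix for an analyst who knows $w$.

\begin{theorem}\label{thm:oracle}
Suppose that Assumptions~\ref{as:shift}--\ref{as:regular} hold, and that $\eta\to0$, $n\sigma^{2s}\to0$ and $n\kappa\to\infty$ as $n\to\infty$.
Take $m=n$, and let $\gamma\to0$ slowly enough that
\begin{equation}\label{eq:gamma}
\eta+\sigma n^{1/(2s)}+(n\kappa)^{-1/2}=o(\gamma).
\end{equation}
Let $h=o(\gamma\kappa)$ and $h^2=o(r)$.
Then
\[
\hat\beta-\beta_0=-H^{-1}S+o_p(r),
\]
and the same expansion holds for the infeasible estimator with $\omega_t=w(V_t)$.
If also the eigenvalues of $\Lambda/r^2$ are bounded away from zero, then
$\Lambda^{-1/2}H(\hat\beta-\beta_0)\to_d\mathcal N(0,I_p)$.
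In that case the conditional law of $\Lambda^{-1/2}H(\hat\beta^*-\hat\beta)$ given the data has the same limit in probability.
\end{theorem}

Percentile intervals therefore have asymptotically nominal coverage, and estimating the mechanism does not lengthen them to first order.
For example, if $\eta=0$ and $\sigma=\kappa=n^{-b}$ with $1/(2s)<b<1$, one may take $\gamma=1/\log n$ and $h=1/n$.

The last result keeps a central feature of prediction-powered inference: validity does not depend on the quality of the predictions.

\begin{theorem}\label{thm:set}
$(a)$ Under Assumption~\ref{as:shift}, $\Pr(\beta_0\in\mathcal C)\ge1-\alpha$ for every $\gamma>0$ and all $N\ge n\ge4$.

$(b)$ Under Assumptions~\ref{as:shift}--\ref{as:regular}, if $0<\gamma\le(1-2\eta_0)/16$, then
\[
\Pr(\beta\in\mathcal C)\le C\Big(\frac r{\|\beta-\beta_0\|}\Big)^{1/2}\qquad\text{for each }\beta\in\mathcal B\setminus\{\beta_0\},
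\]
where $C$ depends only on $\alpha$, $\gamma$ and the fixed constants.
\end{theorem}

The set $\mathcal C$ uses $L$ and the bound on $X$, but not $\sigma$ or $\kappa$.
Part $(b)$ bounds the probability of covering each false value; it is not a bound on the diameter.
For this criterion the rate is optimal.
In the setting of Theorem~\ref{thm:lower}$(a)$, any set with coverage $1-\alpha$ contains a given false value at distance at least $2cr$ with probability at least $3/4-\alpha$.

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case cost of an unknown, outcome-dependent labeling mechanism in prediction-powered quantile regression.
For Sobolev-type mechanisms, and under Assumptions~\ref{as:shift}--\ref{as:regular}, the number of labels $n$ is replaced by $\min(n,\sigma^{-2s})$.
Well below this threshold, and when large errors are rare, the mechanism can be estimated at no first-order cost.

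Three limitations remain.
The results require that labeling does not depend on the surrogate once the covariates and the outcome are given.
We have obtained the optimal rate, but not a limit distribution, when the frequency of large errors stays fixed.
Finally, we have not optimized constants or run a numerical study, and the finite-sample confidence set may be conservative in practice.

\appendix
\section*{Appendix}

The constants $C,c>0$ depend only on the fixed constants unless stated otherwise.
We write $\ip\cdot\cdot$ for the inner product of $\cH$, and put
\[
\pn g^2=Pg(V)^2+Pg(\hat V)^2,\qquad a=(1-2\eta_0)/4,\qquad\Psi_h(\beta)=Q\psi_h(\beta;V),\qquad\Psi_0=\Psi .
\]
Since $|g(v)|\le\hn g$, we have $0\le w\le L$.
Define $A:\cH\to\cH$ by $Ag=P[g(V)k_{\hat V}]$.
Its adjoint is $A^*g=P[g(\hat V)k_V]$.
Both $\hn{Ag}$ and $\hn{A^*g}$ are at most $\pn g$, and $Aw=\mu:=Qk_{\hat V}$.

To treat $\hat\beta$ and $\hat\beta^*$ together, let the $\xi_i$ be either all equal to one or the bootstrap multipliers, and include them in $\hat\Psi$.
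For a bounded function $\phi$ of $(X,Y,\hat Y)$, put
\[
\mathbb L\phi=\frac1m\sum_{t=1}^m\xi_t\omega_t\phi_t-P[w(V)\phi].
\]
Then
\begin{equation}\label{eq:G}
G(\beta):=\hat\Psi(\beta)-\Psi_h(\beta)=\Big\{\frac1N\sum_{i>n}\xi_i\psi_h(\beta;\hat V_i)-Q\psi_h(\beta;\hat V)\Big\}+\mathbb LD_h(\beta).
\end{equation}
Finally, let $\delta_t=w_t-w$, $\bar\delta=m^{-1}\sum_{t=0}^{m-1}\delta_t$, and
\[
U_R=\sup_\beta\frac{\|G(\beta)-G(\beta_0)\|}{\max(\|\beta-\beta_0\|,R)} .
\]

\section{Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants in this proof may depend on $\gamma$.
Since $\kappa\ge\max(\sigma,1/n)$, we have $m\kappa\ge c$.
Also, $r$ is of the same order as $N^{-1/2}+\sqrt{\kappa/m}$, so $mr\ge c$.

By definition, $\|\hat\Psi(\hat\beta)\|\le\|\hat\Psi(\beta_0)\|$.
Apply Lemma~\ref{lem:curvature} to the identity
\[
\Psi_h(\hat\beta)=\hat\Psi(\hat\beta)-\hat\Psi(\beta_0)+\Psi_h(\beta_0)-\{G(\hat\beta)-G(\beta_0)\}.
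\]
For every $R>0$, and with constants that do not depend on $\gamma$, this gives
\begin{equation}\label{eq:basic}
c\|\hat\beta-\beta_0\|\le2\|\hat\Psi(\beta_0)\|+Ch^2+U_R\max(\|\hat\beta-\beta_0\|,R).
\end{equation}
The scores $\psi_h(\beta_0;x,y)$ and $\psi(\beta_0;x,y)$ differ only if $|y-x^\top\beta_0|\le h$.
Hence
\begin{equation}\label{eq:smooth}
P\|D_h(\beta_0)-D(\beta_0)\|^2\le Ch,\qquad P\|D(\beta_0)\|^2\le C\kappa .
\end{equation}
By \eqref{eq:G} and Lemmas~\ref{lem:weights}$(c)$ and~\ref{lem:curvature},
$\E\|\hat\Psi(\beta_0)\|^2\le C(N^{-1}+\kappa/m+h^4)\le Cr^2$.

Take $R=Mr$ with $M$ large.
If $\|\hat\beta-\beta_0\|>R$, then \eqref{eq:basic} forces $U_R>c/2$ or $2\|\hat\Psi(\beta_0)\|+Ch^2\ge cMr/2$.
By Lemma~\ref{lem:increment} and Markov's inequality, these events have probabilities at most $CM^{-1/(2p+4)}$ and $C/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
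In all models below, $(Y,\hat Y)$ is independent of $X$ and $w$ depends only on $y$.
The parameter is then $(q_\tau,0,\dots,0)$, where $q_\tau$ is the $\tau$-quantile of $Y$ under $Q$.
All marginal densities will lie in $[1/4,4]$, which gives Assumptions~\ref{as:smooth} and~\ref{as:regular}$(a)$ and the bound on $H$.
Each pair consists of a model with $\theta=0$, for which $q_\tau=\tau$, and a model with $\theta>0$.
Their parameters are at least $|Q(Y<\tau)-\tau|/4$ apart, with $Q$ taken from the second model.

Put $u(y)=1-2y$ and $\bar\tau=\min(\tau,1-\tau)$.
Let $\ve=c_1\kappa$ with $c_1=\eta_0\bar\tau/64$, and let $c_2>0$ be a sufficiently small constant.
Let $g$ be a smooth function with compact support in $(0,1)$ that is antisymmetric about $1/2$, takes values in $[0,1]$ on $[0,1/2]$, and equals one on $[1/8,1/4]$.

\underline{$(i)$ The term $N^{-1/2}$.}
Let $w=1$, and let $\hat Y=Y$ have density $1+\theta u$, with $\theta=c_2N^{-1/2}$.
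The Kullback--Leibler divergence between the data laws is at most $(n+N)\theta^2\le2c_2^2$.
Also, $Q(Y<\tau)-\tau=\theta\tau(1-\tau)$.

\underline{$(ii)$ The term $\sqrt{\kappa/n}$.}
Let $w=1$.
With probability $1-\ve$, let $\hat Y=Y$ be uniform.
With probability $\ve$, let $\hat Y$ be uniform and let $Y$ be independent of it with density $1+\theta u$, where $\theta=c_2(n\kappa)^{-1/2}\le c_2$.
The two conditional probabilities in Assumption~\ref{as:accuracy} are at most $4\ve\le\eta_0$, and the third probability is at most $\ve$.
The divergence is at most $n\ve\theta^2\le c_2^2$.
Also, $Q(Y<\tau)-\tau=\ve\theta\tau(1-\tau)$, which is of order $\sqrt{\kappa/n}$.
In $(i)$ and $(ii)$ the density of $Y$ is linear, so Assumption~\ref{as:regular}$(b)$ holds.

\underline{$(iii)$ The term $\sqrt\kappa\,\sigma^s$.}
Assume $\sigma>0$.
Choose intervals $J\subset[0,\tau/2]$ and $J'\subset[(1+\tau)/2,1]$, each made of $\lceil\kappa/\sigma\rceil$ cells of length $\bar\tau\sigma/4$.
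Their common length $\ell$ lies in $[\bar\tau\kappa/4,\bar\tau\kappa/2]$.
Let $\zeta$ equal a rescaled copy of $(1-\tau)g$ on each cell of $J$, a rescaled copy of $-\tau g$ on each cell of $J'$, and zero elsewhere.
Let $\nu$ spread mass $\tau$ uniformly over the images of $[1/8,1/4]$ in the cells of $J$, and mass $1-\tau$ uniformly over those in $J'$.
Then $\zeta$ has integral zero over each cell, and
\[
\int\zeta\,d\nu=0,\qquad\int_{[0,\tau]}\zeta\,d\nu=\tau(1-\tau).
\]

Define $P$ as a mixture.
With probability $1-\ve$, draw $Y$ uniformly; then draw $\hat Y$ uniformly from the cell of $Y$ if there is one, and set $\hat Y=Y$ otherwise.
With probability $\ve$, draw $Y$ from $\nu$ and, independently, $\hat Y$ uniformly.
The surrogate is uniform in both components, and $\ve\,d\nu/dy\le8\ve/\ell\le\eta_0/2$.
Thus both conditional probabilities in Assumption~\ref{as:accuracy} are at most $\eta_0$.

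Take $w=1+\theta\zeta$ with $\theta=c_2\sigma^s/\sqrt\kappa\le c_2$.
Then $\hn{\theta\zeta}^2\le C\theta^2\ell\sigma^{-2s}\le Cc_2^2$, where $C$ depends also on $C_k$.
In both components, $\zeta(Y)$ has conditional mean zero given $\hat Y$.
Hence $w$ is a density ratio, and the data law is the same as for $w=1$.
However,
\[
Q(Y<\tau)-\tau=\ve\theta\tau(1-\tau)=c_1c_2\tau(1-\tau)\sqrt\kappa\,\sigma^s .
\]
For small $c_2$, the quantile $q_\tau$ stays at distance at least $\bar\tau/4$ from $J\cup J'$.
The density of $Y$ is therefore constant near $q_\tau$, and $q_\tau$ separates $Y$ from $\hat Y$ with probability at most $\ve$.
All assumptions hold.

For $(a)$, choose the pair that corresponds to the largest term of $r$, and apply Pinsker's inequality.
If $n\le n_*$, pair $(i)$ or $(ii)$ suffices.
The bound $3/8$ is Le Cam's two-point inequality.

\underline{$(iv)$ Parts $(b)$ and $(c)$.}
For $(b)$, let $Y$ be uniform and use a single cell of length $\bar\tau\sigma/4$ centered at $\tau$.
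Draw $\hat Y$ uniformly from the cell if $Y$ lies in it, and set $\hat Y=Y$ otherwise.
Let $\zeta$ be $g$ rescaled to the cell, and let $w=1+\theta\zeta$ with $\theta=c_2\sigma^{s-1/2}$.
Then $\hn{\theta\zeta}\le Cc_2$, and $w$ has bounded Lipschitz constant because $s\ge2$.
The data law does not depend on $\theta$, while $Q(Y<\tau)-\tau$ is of order $\theta\sigma=c_2\sqrt\kappa\,\sigma^s$.

For $(c)$, let $Y$ be uniform, and let $\hat Y$ equal $Y$ or $1-Y$ with equal probabilities.
Take $w=1+\theta u$ with $\theta=c_2$.
Then $P[u(Y)\mid\hat Y]=0$, while $Q(Y<\tau)-\tau=c_2\tau(1-\tau)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
The proofs of Theorems~\ref{thm:upper} and~\ref{thm:set} use Assumption~\ref{as:smooth}$(b)$ and the value of $n_*$ only through Lemma~\ref{lem:coercive}$(a)$ and the bound $m\kappa\ge c$.
The latter still holds, because $\sigma\exp(c/\sqrt\sigma)$ is bounded away from zero on $(0,1]$.

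To recover the lemma, split $\mathcal Y$ into cells with lengths between $1/(8C_0)$ and $1/(4C_0)$.
On a cell, let $\pi$ be the Taylor polynomial of $g(x,\cdot)$ of degree $j-1$ at an endpoint.
Then $|g-\pi|+|\partial_yg-\pi'|\le C2^{-j}\hn g$ on the cell.
The $L_2$ Markov inequality \citep{HST} gives $\int(\pi')^2\le Cj^4\int\pi^2$ there.
By Assumption~\ref{as:smooth}$(a)$, it follows that
\[
P\{\partial_yg(V)\}^2\le Cj^4\{Pg(V)^2+4^{-j}\hn g^2\}.
\]
Insert this into \eqref{eq:local} with $j=\lfloor c'/\sqrt\sigma\rfloor$, where $c'$ is so small that the resulting factor $C\sigma^2j^4$ is at most $2a$.
Then \eqref{eq:split} gives Lemma~\ref{lem:coercive}$(a)$ with remainder $a4^{-j}\hn g^2\le C\exp(-c'/\sqrt\sigma)\hn g^2$.
If $j=0$, the inequality is trivial.
If $\sigma=0$, it follows from \eqref{eq:split} alone.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For large $n$ we have $n\le n_*$ and $\gamma\le\gamma_0$, so the lemmas apply with $m=n$.
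Also, $r\to0$ and $r$ is of order $N^{-1/2}+\sqrt{\kappa/n}$.
Let $S^\xi$ be $S$ with the multipliers inserted.
It has mean $\Psi(\beta_0)=0$ and is $O_p(r)$.

\underline{$(i)$ The score at $\beta_0$.}
We show that $\hat\Psi(\beta_0)=S^\xi+o_p(r)$.
Lemma~\ref{lem:curvature} gives $\Psi_h(\beta_0)=o(r)$.
By \eqref{eq:smooth} and Lemma~\ref{lem:weights}$(c)$, replacing $\psi_h$ by $\psi$ in \eqref{eq:G} changes $G(\beta_0)$ by a term with second moment at most $Ch/(\gamma n)=o(r^2)$.
It remains to bound, for each coordinate $\phi$ of $D(\beta_0)$,
\begin{equation}\label{eq:rem}
\frac1n\sum_{t=1}^n\xi_t\delta_{t-1}(V_t)\phi_t
=\frac1n\sum_{t=1}^n\big\{\xi_t\delta_{t-1}(V_t)\phi_t-P[\delta_{t-1}(V)\phi]\big\}+P[\bar\delta(V)\phi].
\end{equation}
The first term on the right is an average of martingale differences.
Since $|\phi|\le C_0$ and $P\phi^2\le C\kappa$, Lemma~\ref{lem:weights}$(a)$ bounds its variance by
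\[
\frac Cn\Big(\gamma\kappa+\frac1{\gamma n}\Big)=o(\kappa/n).
\]

For the second term, note that $\phi\ne0$ implies $|Y-\hat Y|>\sigma$ or $|Y-X^\top\beta_0|\le\sigma$.
Apply the Cauchy--Schwarz inequality, Assumption~\ref{as:accuracy}, and Lemma~\ref{lem:coercive}$(b)$ with $\varrho=n^{-1/(2s)}$.
For all $g\in\cH$,
\[
(P[g(V)\phi])^2\le C\kappa\,P[g(V)^2\I(\phi\ne0)]\le C\kappa\{\eta+\sigma n^{1/(2s)}\}\big(\pn g^2+\hn g^2/n\big).
\]
Lemma~\ref{lem:weights}$(b)$ with $e=P[\phi k_V]$, together with \eqref{eq:gamma}, now gives
\[
\E(P[\bar\delta(V)\phi])^2\le\frac{C\kappa\{\eta+\sigma n^{1/(2s)}\}}{\gamma n}=o(\kappa/n).
\]

\underline{$(ii)$ The linear expansion.}
Since $\gamma nr\ge\gamma\sqrt{n\kappa}\to\infty$, Lemma~\ref{lem:increment} gives $U_r=o_p(1)$.
Thus $\hat\beta-\beta_0=O_p(r)$ by \eqref{eq:basic}.
By Lemma~\ref{lem:curvature}, for each fixed $M$,
\[
\sup_{\|\beta-\beta_0\|\le Mr}\|\hat\Psi(\beta)-S^\xi-H(\beta-\beta_0)\|=o_p(r).
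\]
The point $\beta_0-H^{-1}S^\xi$ lies in $\mathcal B$ with probability tending to one, and $\hat\Psi$ is $o_p(r)$ there.
Hence $\hat\Psi$ is $o_p(r)$ at the minimizer, which therefore equals $\beta_0-H^{-1}S^\xi+o_p(r)$.
The argument also applies with $w_t\equiv w$, in which case \eqref{eq:rem} vanishes.

\underline{$(iii)$ Normality and the bootstrap.}
The summands of $S$ are independent and bounded by $C/n=o(r)$.
The Lindeberg--Feller theorem gives $\Lambda^{-1/2}S\to_d\mathcal N(0,I_p)$.

By $(ii)$, $H(\hat\beta^*-\hat\beta)=-(S^\xi-S)+o_p(r)$ under the joint law of data and multipliers.
Given the data, $S^\xi-S$ is a sum of independent centered terms bounded by $C/n$, with covariance
\[
\frac1{N^2}\sum_{i>n}\psi(\beta_0;\hat V_i)\psi(\beta_0;\hat V_i)^\top+\frac1{n^2}\sum_{t\le n}w(V_t)^2D_t(\beta_0)D_t(\beta_0)^\top .
\]
The entries of this matrix have standard deviation at most $C(N^{-3/2}+\sqrt\kappa\,n^{-3/2})=o(r^2)$.
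Its mean is $\Lambda+o(r^2)$, because
\[
\|Q\psi(\beta_0;\hat V)\|^2=\|P[w(V)D(\beta_0)]\|^2\le C\kappa(\eta+\sigma)=o(\kappa).
\]
The conditional Lindeberg--Feller theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:set}]
For every $\beta$, $l$ and $j$, Assumption~\ref{as:shift} gives
\begin{equation}\label{eq:identity}
\Psi_l(\beta)=Q\psi_l(\beta;\hat V)+Qg_j(\hat V)+P[w(V)e_j],
\end{equation}
where $\Psi_l$ is the $l$-th coordinate of $\Psi$.

\underline{$(i)$ Coverage.}
We use the following consequence of Theorem~4 of \citet{MP}.
If $W_1,\dots,W_M$ are i.i.d.\ with $|W_i|\le B$ and $M\ge2$, then with probability at least $1-4e^{-x}$,
\[
\Big|\frac1M\sum_iW_i-\E W_1\Big|\le\ve_M\Big(\frac1M\sum_iW_i^2,B,x\Big).
\]
Take $\beta=\beta_0$ and condition on the first half of the labeled sample.
Apply the inequality to $\psi_l(\beta_0;\hat V)$ with $x_0$, and to $g_j(\hat V)$ and $w(V)e_j$ with $x_j$.
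The total failure probability is at most $4p(e^{-x_0}+2\sum_{j\ge1}e^{-x_j})=\alpha$.
Moreover, $0\le w\le L$ and
\[
|\mathbb P'[w(V)e_j]|=|\ip w{\mathbb P'[e_jk_V]}|\le L\hn{\mathbb P'[e_jk_V]}.
\]
Since $\Psi(\beta_0)=0$, \eqref{eq:identity} shows that $\beta_0\in\mathcal C$ outside the failure event.

\underline{$(ii)$ False values.}
Constants may now depend on $\alpha$ and $\gamma$.
Let $\Delta=\|\beta-\beta_0\|$, and assume $\Delta\ge r$, since otherwise the bound is trivial.
By Lemma~\ref{lem:curvature}, some coordinate $l$ has $|\Psi_l(\beta)|\ge c\Delta$.
For this coordinate, Assumption~\ref{as:regular}$(a)$ gives $v:=P\phi^2\le C(\kappa+\Delta)$.
Take the smallest $j\ge1$ with $m_j\le n_*$, and write $m=m_j$.
Then $m\ge\min(n,n_*)/3$, so $mr\ge c$.

For $t\le m$ and $b=b_{t-1}$, recursion \eqref{eq:dual} and Lemma~\ref{lem:coercive}$(a)$ give
\begin{align*}
\E\big[\hn{b_t}^2\mid b\big]&\le\hn b^2+2\gamma P[b(V)\phi]-2\gamma P[b(V)b(\hat V)]+2\gamma^2(v+\pn b^2)\\
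&\le(1+C/m)\hn b^2-\gamma a\pn b^2+Cv .
\end{align*}
Here we used $\gamma\le a/4$ and $2P[b(V)\phi]\le a\pn b^2/2+2v/a$.
Iterating, and then summing over $t$, yields
\[
\max_{t\le m}\E\hn{b_t}^2+\sum_{t<m}\E\pn{b_t}^2\le Cmv .
\]
By convexity, $\E\hn{g_j}^2\le Cmv$ and $\E\pn{g_j}^2\le Cv$.
Hence $\E Pe_j^2\le Cv$.

Next, \eqref{eq:dual} gives
\[
\frac{b_m}{\gamma m}=\frac1m\sum_{t=1}^m\{\phi_t-b_{t-1}(\hat V_t)\}k_{V_t}.
\]
The right side is $P[e_jk_V]$ plus an average of $\cH$-valued martingale differences with second moment at most $Cv/m$.
Therefore $\E\hn{P[e_jk_V]}^2\le Cv/m$.
By independence of the two halves, the same bound holds for $\mathbb P'[e_jk_V]$.
Since $x_j/N\le x_j/n\le C/m$, these estimates and \eqref{eq:identity} imply
\[
\E T_j+\E\big|\mathbb Q_N\{\psi_l(\beta;\hat V)+g_j(\hat V)\}-\Psi_l(\beta)\big|
\le C\Big(\frac1{\sqrt N}+\sqrt{\frac vm}+\frac1m\Big)\le C\sqrt{r\Delta}.
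\]
If $\beta\in\mathcal C$, the two random variables on the left add up to at least $c\Delta$.
Markov's inequality gives the result.
\end{proof}

\section{Supporting Lemmas}

Assumptions~\ref{as:shift}--\ref{as:regular} hold throughout this section, and $1\le m\le\min(n,n_*)$.
No constant depends on $\gamma$.

\begin{lemma}\label{lem:coercive}
Let $g\in\cH$.

$(a)$ $\ip g{Ag}=P[g(V)g(\hat V)]\ge a\pn g^2-C\hn g^2/n_*$.

$(b)$ For $0<\varrho\le1/2$,
$P[g(V)^2\I(|Y-X^\top\beta_0|\le\sigma)]\le C(\sigma/\varrho)\{Pg(V)^2+\varrho^{2s}\hn g^2\}$.
\end{lemma}

\begin{proof}
Split $\mathcal Y$ into cells with lengths in $[\varrho,2\varrho]$.
On each cell $J$, the one-dimensional Sobolev embedding and interpolation inequalities \citep{AF} give, after rescaling and for fixed $x$,
\[
\varrho\sup_Jg^2+\varrho^2\int_J(\partial_yg)^2\le C\int_J\{g^2+\varrho^{2s}(\partial_y^sg)^2\}.
\]
By Assumption~\ref{as:smooth}$(a)$, $f(\cdot\mid x)$ varies by at most a factor $C_0$ on $J$.
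Multiply by $\sup_Jf(\cdot\mid x)$, sum over cells, and integrate over $x$.
The first term on the left yields $(b)$, because the window in $y$ has length $2\sigma$.
The second yields
\begin{equation}\label{eq:deriv}
P\{\partial_yg(V)\}^2\le C\varrho^{-2}\{Pg(V)^2+\varrho^{2s}\hn g^2\}.
\end{equation}

Let $E=\{|Y-\hat Y|\le\sigma\}$ and $\Gamma=P[\{g(V)-g(\hat V)\}^2\I_E]$.
Pointwise,
\[
2g(V)g(\hat V)\ge\{g(V)^2+g(\hat V)^2\}(1-2\I_{E^c})-\{g(V)-g(\hat V)\}^2\I_E .
\]
Condition on $V$ in the term with $g(V)^2$, and on $\hat V$ in the term with $g(\hat V)^2$.
Assumption~\ref{as:accuracy} gives
\begin{equation}\label{eq:split}
P[g(V)g(\hat V)]\ge2a\pn g^2-\Gamma/2 .
\end{equation}
On $E$, the squared difference is at most $\sigma\int_{\mathcal Y\cap[Y-\sigma,Y+\sigma]}\{\partial_yg(X,u)\}^2du$.
By Fubini's theorem and Assumption~\ref{as:smooth}$(a)$,
\begin{equation}\label{eq:local}
\Gamma\le2C_0\sigma^2P\{\partial_yg(V)\}^2 .
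\end{equation}
If $\sigma=0$, then $\Gamma=0$ and $(a)$ follows.
Otherwise take $\varrho=M\sigma$ in \eqref{eq:deriv}, with the constant $M$ so large that $\Gamma/2\le a\{Pg(V)^2+(M\sigma)^{2s}\hn g^2\}$.
This proves $(a)$ when $M\sigma\le1/2$.
When $M\sigma>1/2$, $n_*$ is bounded, and $(a)$ follows from $|g|\le\hn g$.
\end{proof}

\begin{lemma}\label{lem:energy}
Let $\gamma\le a/4$, and let $T$ be $A$ or $A^*$.
Suppose that $e\in\cH$ satisfies
\begin{equation}\label{eq:theta}
|\ip eg|\le\theta\big(\pn g+m^{-1/2}\hn g\big)\qquad(g\in\cH).
\end{equation}
If $u_{t+1}=u_t-\gamma Tu_t+\gamma e$, then
\[
\max_{t\le m}\hn{u_t}^2+\gamma\sum_{t<m}\pn{u_t}^2\le C(\hn{u_0}^2+\gamma m\theta^2).
\]
\end{lemma}

\begin{proof}
Condition \eqref{eq:theta} implies $\hn e\le3\theta$.
By Lemma~\ref{lem:coercive}$(a)$ and $m\le n_*$,
\begin{align*}
\hn{u_{t+1}}^2&\le\hn{u_t}^2-2\gamma\ip{u_t}{Au_t}+2\gamma\ip e{u_t}+2\gamma^2\pn{u_t}^2+18\gamma^2\theta^2\\
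&\le(1+C/m)\hn{u_t}^2-\gamma a\pn{u_t}^2+C\gamma\theta^2 .
\end{align*}
The second line uses $2\ip e{u_t}\le a\pn{u_t}^2/2+\hn{u_t}^2/m+C\theta^2$.
Iterating bounds the maximum.
Summing over $t$ then bounds the sum.
\end{proof}

\begin{lemma}\label{lem:weights}
There is $\gamma_0\in(0,a/4]$ such that the following hold for $\gamma\le\gamma_0$.

$(a)$ For $t\le m$, $\sup_v\E w_t(v)^2\le C$.
Moreover, $\delta_t=d_t+z_t$ with $d_t$ nonrandom, $\sum_{t<m}\pn{d_t}^2\le C/\gamma$ and $\sup_v\E z_t(v)^2\le C\gamma$.

$(b)$ If a nonrandom $e$ satisfies \eqref{eq:theta}, then $\E\ip e{\bar\delta}^2\le C\theta^2/(\gamma m)$.

$(c)$ For every bounded $\phi$, $\E(\mathbb L\phi)^2\le CP\phi^2/(\gamma m)$.
\end{lemma}

\begin{proof}
Put $M_t=Aw_{t-1}-w_{t-1}(V_t)k_{\hat V_t}$.
These are martingale differences for the filtration that starts with the unlabeled sample and adds one labeled observation at each step.
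Since $Aw=\mu$, recursion \eqref{eq:primal} becomes
\[
\delta_t=(I-\gamma A)\delta_{t-1}+\gamma(M_t+\hat\mu-\mu).
\]
Thus $\delta_t=d_t+z_t$, where
\[
d_t=-(I-\gamma A)^tw,\qquad z_t=\gamma\sum_{j=1}^t(I-\gamma A)^{t-j}(M_j+\hat\mu-\mu).
\]
Let $\Omega_t=\max_{j\le t}\sup_v\E w_j(v)^2$.
For nonrandom $u$, independence of $w_{j-1}$ and observation $j$ gives $\E\ip u{M_j}^2\le\Omega_{j-1}\pn u^2$.
Also, $\E\ip u{\hat\mu-\mu}^2\le L\pn u^2/N$.
By orthogonality and $t\le N$, for nonrandom $u_1,\dots,u_t$,
\begin{equation}\label{eq:noise}
\E\Big(\sum_{j=1}^t\ip{u_j}{M_j+\hat\mu-\mu}\Big)^2\le(\Omega_{t-1}+L)\sum_{j=1}^t\pn{u_j}^2 .
\end{equation}

For $(a)$, Lemma~\ref{lem:energy} with $e=0$ gives $\hn{d_t}\le C$ and the bound on $\sum\pn{d_t}^2$.
Take $u_j=(I-\gamma A^*)^{t-j}k_v$ in \eqref{eq:noise}.
The same lemma gives $\gamma\sum_j\pn{u_j}^2\le C$, so $\E z_t(v)^2\le C\gamma(\Omega_{t-1}+L)$.
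Since $w_t=w+d_t+z_t$, it follows that $\Omega_t\le C+C\gamma\Omega_{t-1}$.
Choose $\gamma_0$ with $C\gamma_0\le1/2$.
Induction from $\Omega_0=0$ gives $\Omega_t\le2C$, which proves $(a)$.

For $(b)$, put $y_i=\gamma\sum_{l=0}^{i-1}(I-\gamma A^*)^le$.
This sequence follows the recursion of Lemma~\ref{lem:energy} from $y_0=0$.
Hence $\hn{y_m}^2\le C\gamma m\theta^2$ and $\sum_{i<m}\pn{y_i}^2\le Cm\theta^2$.
Exchanging the order of summation gives
\[
\gamma m\ip e{\bar\delta}=-\ip{y_m}w+\gamma\sum_{j=1}^{m-1}\ip{y_{m-j}}{M_j+\hat\mu-\mu}.
\]
By \eqref{eq:noise}, the right side has second moment at most $C\gamma m\theta^2$.

For $(c)$, write
\[
\mathbb L\phi=\frac1m\sum_{t=1}^m\big\{\xi_tw_{t-1}(V_t)\phi_t-P[w_{t-1}(V)\phi]\big\}+\ip{P[\phi k_V]}{\bar\delta}.
\]
The first term is an average of martingale differences, with variance at most $CP\phi^2/m$ by $(a)$.
The second is covered by $(b)$ with $\theta^2=P\phi^2$.
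\end{proof}

\begin{lemma}\label{lem:increment}
If $\gamma\le\gamma_0$ and $\gamma mR\ge1$, then $\E U_R\le C(\gamma mR)^{-1/(2p+4)}$.
\end{lemma}

\begin{proof}
Put $\ve=(\gamma mR)^{-1/(p+2)}\le1$.
It suffices to prove
\begin{equation}\label{eq:modulus}
\E\sup_{\|\beta-\beta_0\|\le R}\|G(\beta)-G(\beta_0)\|\le CR\sqrt\ve .
\end{equation}
The lemma then follows by applying this bound at the radii $2^iR$, $i\ge0$, and summing a geometric series.

Cover the ball by $J\le C\ve^{-p}$ balls of radius $\ve R$, with centers $\beta_1,\dots,\beta_J$ inside it.
Note that $JR/(\gamma m)\le C\ve^2R^2$.
If $\|\beta-\beta'\|\le\rho$, then $\|\psi_h(\beta;x,y)-\psi_h(\beta';x,y)\|$ is at most
\[
F_{\beta',\rho}(x,y):=C_0\Big\{\mathcal K\Big(\frac{x^\top\beta'-y+C_0\rho}h\Big)-\mathcal K\Big(\frac{x^\top\beta'-y-C_0\rho}h\Big)\Big\}.
\]
This function lies in $[0,C_0]$ and has integral $2C_0^2\rho$ over $y\in\mathbb R$.
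Put $F_j=F_{\beta_j,\ve R}(V)+F_{\beta_j,\ve R}(\hat V)$, and define $F_0$ likewise from $(\beta_0,2R)$.
Then $F_j\le F_0\le2C_0$.
By Assumption~\ref{as:regular}$(a)$, $PF_j\le C\ve R$ and $PF_0\le CR$.

At the centers, Lemma~\ref{lem:weights}$(c)$ gives
\[
\E\max_j\|\mathbb L\{D_h(\beta_j)-D_h(\beta_0)\}\|\le C\sqrt{JR/(\gamma m)}\le C\ve R .
\]
For $\beta$ in the $j$-th small ball, the Cauchy--Schwarz inequality gives
\[
\|\mathbb L\{D_h(\beta)-D_h(\beta_j)\}\|\le2\Big(\frac1m\sum_t\omega_t^2F_{0,t}\Big)^{1/2}\Big(\max_{1\le i\le J}\frac1m\sum_tF_{i,t}\Big)^{1/2}+C\ve R .
\]
The first average has mean at most $CR$, by Lemma~\ref{lem:weights}$(a)$.
The maximum has mean at most $C\ve R+C\sqrt{J\ve R/m}\le C\ve R$.
This proves \eqref{eq:modulus} for the labeled part of $G$.
The unlabeled part is handled in the same way with unit weights, using $N\ge m$ and $Q\le LP$.
\end{proof}

\begin{lemma}\label{lem:curvature}
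For $h\ge0$ and $\beta\in\mathcal B$,
\[
\|\Psi_h(\beta)-H(\beta-\beta_0)\|\le C(\|\beta-\beta_0\|^2+h^2),\qquad\|\Psi_h(\beta)\|\ge c\|\beta-\beta_0\|-Ch^2 .
\]
\end{lemma}

\begin{proof}
Let $F(\cdot\mid X)$ be the conditional distribution function of $Y$ under $Q$.
Then
\[
\Psi_h(\beta)=Q\Big[X\Big\{\int F(X^\top\beta-hu\mid X)\,d\mathcal K(u)-\tau\Big\}\Big].
\]
If $C_0\|\beta-\beta_0\|+h\le1/C_0$, expand $F$ about $X^\top\beta_0$.
The first inequality follows from Assumption~\ref{as:regular}$(b)$, the symmetry of $\mathcal K$, and $\Psi(\beta_0)=0$.
Otherwise it holds because $\Psi_h$, $H$ and $\mathcal B$ are bounded.

For a unit vector $u$, the first inequality gives $u^\top\Psi_h(\beta_0+tu)\ge t/(2C_0)-Ch^2$ for $0\le t\le t_0$, where $t_0$ is a small constant.
The left side is nondecreasing in $t$, and $\mathcal B$ has diameter at most $2C_0$.
The second inequality follows.
\end{proof}

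\end{document}
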